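\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vb}{\overline{v}}
\newcommand{\vl}{\underline{v}}
\newcommand{\bb}{\overline{b}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\title{Nondisclosure in large group contests\\ with additive investments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider all-pay contests among groups whose members have independent private values for winning, decide whether to enter, and make investments that add up within the group. If values are disclosed within groups, expected aggregate investment in a symmetric pure-strategy equilibrium cannot exceed the highest possible value. Boosey, Brookins and Ryvkin conjectured that nondisclosure yields even less. We show that it can yield more, by an unbounded factor. Without disclosure, a symmetric equilibrium always exists. Suppose values are bounded. With two groups of size $m$, a positive density at the top value, and an outside option below half of that value, aggregate investment in every symmetric equilibrium grows like $m^{1/4}$. We find the constant and the limiting bidding function. With three or more groups, aggregate investment in symmetric equilibria is bounded in $m$. If entrants' values are also bounded away from zero, this remains true under every disclosure policy that is internal to the groups.
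\end{abstract}

\section{Introduction}

In many competitions between groups, what counts is the sum of the members' contributions. Donors on the two sides of a ballot initiative pay into two campaign funds. Firms in rival industries finance their trade associations' lobbying. Employees of competing divisions put hours into their division's project. Winning benefits all participants on the winning side, and each would like the others to pay for it. The standard model predicts extreme free riding: with linear costs, only the member who values winning most invests, and a group of a million spends no more than that member would spend alone.

This prediction is derived for members who know one another's valuations. In this paper, we ask what happens when they do not. We use the model of \citet{BBR}, henceforth BBR. There are $n$ groups of $m$ potential members. Players privately learn their valuations, decide whether to enter, and invest, and the group with the highest performance wins. BBR prove that when a group's performance is its \emph{best} individual investment, disclosing valuations within groups (WD) always raises expected aggregate investment relative to no disclosure (ND). For \emph{additive} performance, they point out that no method is known for solving the ND game, or even for showing that its first-order condition identifies a best response. On the basis of computations for $n=m=2$, they conjecture that WD dominates there as well (BBR, Section 6.2).

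We solve the additive ND game between two large groups and find that the ranking is reversed. Suppose valuations are bounded by $\vb$, their density $f$ is continuous and positive at $\vb$, and the outside option is below $\vb/2$. A symmetric equilibrium exists, and in \emph{every} symmetric equilibrium expected aggregate investment satisfies
\begin{equation}\label{law}
B_{\rm N}\sim\frac{2\vb}{3\sqrt{\pi}}\,\bigl(2\vb f(\vb)\,m\bigr)^{1/4},\qquad m\to\infty.
\end{equation}
On the order of $\sqrt m$ members of each group invest amounts of order $m^{-1/4}$. In the WD and full-disclosure equilibria studied by BBR, aggregate investment never exceeds $\vb$.

The reason is that teammates' unknown investments act as noise. Against a single rival, this noise gives each player slightly diminishing returns, so that many players with similar valuations are willing to invest at the same time. Competition pins down the \emph{variance} of a group's total. To generate a given variance out of small contributions takes a large total.

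The mechanism requires exactly two groups. With three or more groups and bounded valuations, we prove that aggregate investment in symmetric ND equilibria is bounded uniformly in $m$. If entrants' valuations are bounded away from zero, the same is true for every policy that gives players information only about their own group.

Two extensions locate the limits of the two-group result. Investment is bounded if the outside option exceeds $\vb/2$. Under full entry, the ratio of ND to WD investment diverges for every bounded distribution of valuations and for distributions such as the exponential and the lognormal, but stays bounded for Pareto-type distributions with a finite mean.

Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:model} sets up the game. Section \ref{sec:bench} treats disclosure as a benchmark. The main results are in Section \ref{sec:nd}, followed by extensions in Section \ref{sec:ext} and open questions in Section \ref{sec:conc}. Proofs not given in the text are in Appendix \ref{sec:app}.

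\section{Related literature}\label{sec:lit}

The view that large groups fail to mobilize their members goes back to \citet{Olson}. In contests for group-specific public goods with complete information and linear costs, a group's effort is governed by its highest valuation and not by its size \citep{KNR,Baik,BKN}. \citet{Topolyan} constructs equilibria of the additive all-pay auction in which several members with a common, known valuation contribute. Group size is known to matter when costs are strictly convex \citep{ER}. In our model costs are linear, and the curvature that spreads effort across members arises in equilibrium.

Group all-pay auctions with private information have been solved for best-shot aggregation \citep{BM}, for weakest-link aggregation \citep{BKMT}, and for teams whose members share one valuation \citep{EW}. \citet{BT} obtain a tractable model with complementary efforts by giving teammates a correlation device. \citet{BR} prove existence in group contests with private information and a lottery success function. BBR, who introduced entry and the comparison of disclosure policies, are the closest to us. We know of no earlier characterization of the additive all-pay auction with individually private values. Our existence proof uses the familiar method of refining a grid of bids and excluding ties in the limit \citep{Athey}.

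Our analysis is also related to pivotal-voter models, in which a small fraction of a large electorate participates \citep{PR}. There, the size of a vote is fixed, whereas our difficulty is to show that players \emph{choose} small investments. The closest work in this respect is \citet{LW}. They characterize all symmetric equilibria of a large election in which votes are bought at quadratic cost and the outcome is a smooth function of the vote total. In a balanced electorate of $N$ voters, a typical voter buys on the order of $N^{-1/4}$ votes. Part (c) of our Lemma \ref{lem} uses the same idea as their consensus estimates: most players in a large population must nearly agree on the probability of being pivotal \citep[see also][]{AS}. Unlike them, we have neither a convex cost nor a smooth outcome function, so both concavity and smoothness must be derived from equilibrium behavior.

\section{Model setup}\label{sec:model}

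Each of $n\geqslant2$ groups has $m\geqslant2$ risk-neutral potential members. Member $j$ of group $i$ privately observes her valuation $v_{ij}$. Valuations are i.i.d.\ with cdf $F$ and a density $f$ that is positive a.e.\ on the support $[\vl,\vb]\subseteq\mathbb{R}_+$. We assume $\vb<\infty$, except in Section \ref{sec:tails}.

A player first chooses between an outside option $\omega\in[0,\vb)$ and entering; she enters if indifferent. Entrants then simultaneously choose investments $x_{ij}\geqslant0$, and we set $x_{ij}=0$ for the other players. Group $i$'s performance is
\[
X_i=\sum_{j=1}^m x_{ij}.
\]
Among the groups with at least one entrant, the one with the highest performance wins, and ties are broken uniformly. An entrant gets $v_{ij}-x_{ij}$ if her group wins and $-x_{ij}$ otherwise.

\paragraph{Information disclosure} Under ND, entrants learn nothing before investing. Under WD, they learn the valuations of the entrants in their own group, and under full disclosure (FD), those of all entrants. More generally, we call a policy \emph{internal} if the signals sent to a group's entrants depend only on that group's valuations and entry decisions and on a random draw. The rule is the same for all groups, and the draws are independent across groups. Signals can be private and correlated among teammates. ND and WD are both internal.

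\paragraph{Analysis} As in BBR, we study \emph{symmetric equilibria}. All players enter if and only if their valuation is at least a common cutoff $v^*$, and all use the same, possibly mixed, investment rule as a function of valuation and signal. Every type plays a best response.

Under ND, let $p(x)$ be the winning probability of an entrant who invests $x$. Her payoff $\max_x\{vp(x)-x\}$ is nondecreasing in $v$, so the cutoff form is automatic. Best responses are also monotone. Indeed, if $x$ is optimal for $v$ and $x'<x$, then $p(x)>p(x')$, so every higher type strictly prefers $x$ to $x'$. At most countably many types can therefore mix, and we describe an ND equilibrium by a nondecreasing bidding function $b(v)\leqslant v$, set to zero below $v^*$.

\paragraph{The principal's objective} Policies are compared by expected aggregate investment, $B=\E\sum_iX_i$. Subscripts N, W and F indicate the policy. With additive aggregation, $B$ is also the expected sum of all individual investments.

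\section{The disclosure benchmark}\label{sec:bench}

Call the entrant with the highest valuation in a group its \emph{leader}. BBR observe that their WD and FD equilibria, in which only leaders invest, carry over to additive aggregation. We call these \emph{leader equilibria}. A leader can secure a nonnegative payoff by investing zero, so her expected investment is at most $\vb$ times her probability of winning. Summing over groups gives $B\leqslant\vb$. Under WD, the restriction to leaders follows from pure strategies alone (Appendix \ref{app:wd}).

\begin{proposition}\label{prop:wd}
In every symmetric pure-strategy equilibrium under WD, only leaders invest, with probability one, and $B_{\rm W}\leqslant\vb$. In the leader equilibrium under FD, $B_{\rm F}\leqslant\vb$.
\end{proposition}

From now on, $B_{\rm W}$ and $B_{\rm F}$ refer to these equilibria.

\section{Contests without disclosure}\label{sec:nd}

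\subsection{Existence and near ties}

The two results of this subsection do not require bounded valuations.

\begin{proposition}\label{prop:exist}
Under ND, a symmetric equilibrium exists for all $n$, $m$, $F$ and $\omega$.
\end{proposition}

The proof is in Appendix \ref{app:exist}. We do not know whether the equilibrium is unique or whether $b$ is continuous, so we work with discrete deviations in place of first-order conditions. Let $Y=\max_{i\ne1}X_i$. For $y>0$, define the events that group 1 is narrowly behind and narrowly ahead:
\[
\cL_y=\{0\leqslant Y-X_1<y\},\qquad \cW_y=\{0<X_1-Y<y\}.
\]

\begin{lemma}\label{lem}
Consider a symmetric equilibrium under an internal policy, and let $y>0$.
\begin{itemize}
\item[(a)] Conditional on group $i$ having an entrant, $X_i$ has no atoms.
\item[(b)] Let $\mathcal I$ be the information of an entrant in group 1, including her valuation $v$ and her investment $x$. Almost surely, $\PP(\cL_y\mid\mathcal I)\leqslant y/v$, and $\PP(\cW_y\mid\mathcal I)\geqslant y/v$ if $x\geqslant y$.
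\item[(c)] Let $a\in[v^*,\vb)$ be positive, $k=m(1-F(a))$, and $\varepsilon\in(0,1)$. Then
\[
\PP(\cL_y)\leqslant\frac{y}{(1-\varepsilon)a}+e^{-\varepsilon^2k/2}.
\]
\end{itemize}
\end{lemma}

Part (c) says that in a large group, narrow losses can be barely more likely than the highest types would tolerate. The proof is in Appendix \ref{app:lem}.

\subsection{Two groups ($n=2$)}

We describe the top of the distribution of valuations by two constants $\kappa,\beta>0$:
\begin{equation}\label{tail}
f(v)\sim\frac{\kappa\beta}{\vb}\Bigl(1-\frac v{\vb}\Bigr)^{\beta-1}\quad\text{as }v\uparrow\vb.
\end{equation}
If $f$ is continuous and positive at $\vb$, then $\beta=1$, and $\kappa=\vb f(\vb)$ is the elasticity of $F$ at the top of its support.

An informal calculation suggests what to expect. Let $\vb=\beta=1$, and suppose each $X_i$ is roughly normal with variance $\sigma^2$. The marginal effect of investment on the probability of winning is the density of $X_2-X_1$. Its peak, $1/\sqrt{4\pi\sigma^2}$, must be close to one: if it were much lower nobody would invest, and if it were much higher a positive fraction of players would invest heavily. Hence $\sigma^2\approx1/(4\pi)$. Write the peak as $1+\theta$. The first-order condition $v(1+\theta)e^{-\pi x^2}=1$ gives $\pi x^2\approx\theta-(1-v)$. These investments generate a variance of $m\kappa\theta^2/(2\pi)$, so $\theta\approx(2\kappa m)^{-1/2}$. About $m\kappa\theta$ members invest amounts of order $\sqrt\theta$, for a total of order $m^{1/4}$.

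Our main result shows that every symmetric equilibrium behaves in this way. Write $z_+=\max\{z,0\}$.

\begin{proposition}\label{prop:main}
Suppose $n=2$, $\omega<\vb/2$, and (\ref{tail}) holds. Let
\[
\theta_m=\Bigl(\frac{\beta+1}{4\kappa m}\Bigr)^{1/(\beta+1)}.
\]
Along any sequence of symmetric equilibria under ND, as $m\to\infty$:
\begin{itemize}
\item[(i)] uniformly in $v$,
\[
b(v)=\frac{\vb}{\sqrt\pi}\sqrt{\Bigl(\theta_m-1+\frac v{\vb}\Bigr)_+}+o\bigl(\sqrt{\theta_m}\bigr);
\]
\item[(ii)] $X_i-\E X_i$ converges in distribution to a normal with variance $\vb^2/(4\pi)$;
\item[(iii)] expected aggregate investment satisfies
\[
B_{\rm N}\sim\frac{\vb\,\Gamma(\beta+2)}{4\,\Gamma(\beta+\frac32)}\Bigl(\frac{4\kappa m}{\beta+1}\Bigr)^{1/(2\beta+2)}.
\]
\end{itemize}
For $\beta=1$, part (iii) is (\ref{law}).
\end{proposition}

The proof is in Appendix \ref{app:main}. A central limit theorem would not be enough for it. Investments are determined by variations of order $\theta_m$ in the marginal probability of winning, and these could be swamped if investments clustered near a fine lattice. We exclude this using the fact that the difference of two i.i.d.\ variables has a nonnegative characteristic function. Any fine-scale irregularity must then appear as an extra peak of the density at zero. Such a peak attracts many players to make investments on that fine scale, and their investments smooth the irregularity away.

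Propositions \ref{prop:wd} and \ref{prop:main} together disprove BBR's conjecture, which concerns full entry ($\omega=0$).

\begin{corollary}\label{cor}
Under the assumptions of Proposition \ref{prop:main}, for every $K$ and all sufficiently large $m$, every symmetric equilibrium under ND has $B_{\rm N}>K\max\{B_{\rm W},B_{\rm F}\}$.
\end{corollary}

Because $B/2\leqslant\E\max_iX_i\leqslant B$, the same conclusion holds for a principal who cares only about the winning group's performance.

\begin{example}
Let $n=2$, $\omega=0$ and $F(v)=v^\alpha$ on $[0,1]$, so that $\beta=1$ and $\kappa=\alpha$. Under either best-shot or additive aggregation, the leader equilibrium gives
\[
B_{\rm W}=\frac{2(\alpha m)^2}{(\alpha m+1)(2\alpha m+1)}\to1.
\]
Under best-shot aggregation, Eq.~(8) of BBR gives $B_{\rm N}\to\frac13$. Under additive aggregation, $B_{\rm N}\sim\frac{2^{5/4}}{3\sqrt\pi}(\alpha m)^{1/4}\approx0.447(\alpha m)^{1/4}$.
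\end{example}

With best-shot aggregation, an uninformed player invests little because a teammate may make her investment redundant, and disclosure removes this risk. With additive aggregation, every investment counts toward the total. Disclosure then tells all but one member that someone else is more willing to pay.

\subsection{Three or more groups ($n\geqslant3$)}

With several rivals, a group must beat the best of them. Whenever three groups finish close together, one is narrowly ahead and two are narrowly behind. Narrow losses are therefore more frequent than narrow wins, which tends to make returns to investment increasing. This limits the total that can be raised from many small investments.

\begin{proposition}\label{prop:three}
Suppose $n\geqslant3$. There is a constant $C$, depending only on $n$, $F$ and $\omega$, such that $B_{\rm N}\leqslant C$ for every $m$ and every symmetric equilibrium under ND. If $\max\{\vl,\omega\}>0$, then $B\leqslant C$ for every $m$, every internal policy and every symmetric equilibrium.
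\end{proposition}

The proof, in Appendix \ref{app:three}, weights each player's incentive constraints by her own investment and adds them up. In a near tie, the winner and the runner-up have almost the same total, so their terms almost cancel. The term of the third group is left over, and the resulting bound on it yields a bound on $B$. With two groups there is no such term.

\section{Extensions}\label{sec:ext}

We return to two groups and examine the other assumptions of Proposition \ref{prop:main}.

\subsection{High outside options}

The outside option does not affect the asymptotics in Proposition \ref{prop:main}, because the high types who do the investing all enter. Suppose now that $\omega>\vb/2$. Let $N$ be the number of entrants in group 1, let $\lambda=\E N$, and let $I$ indicate that group 1 wins. Then $\Var N\leqslant\lambda$, $\E I\leqslant\frac12$ and $\Var I\leqslant\frac14$. Each entrant expects at least $\omega$, so
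\[
\omega\lambda+\E X_1\leqslant\vb\,\E(NI)\leqslant\frac{\vb}{2}\bigl(\lambda+\sqrt\lambda\bigr).
\]
Maximizing the implied bound on $2\E X_1$ over $\lambda$ gives the following.

\begin{proposition}
If $n=2$ and $\omega>\vb/2$, then $B_{\rm N}\leqslant\vb^2/[4(2\omega-\vb)]$ for every $m$ and every symmetric equilibrium.
\end{proposition}

The threshold $\vb/2$ in Proposition \ref{prop:main} therefore cannot be raised.

\subsection{Other distributions of valuations}\label{sec:tails}

We now drop (\ref{tail}) and allow $\vb=\infty$. Let $Q(u)=F^{-1}(1-u)$, and suppose that for some $\rho\in[0,1)$,
\begin{equation}\label{rv}
\lim_{u\downarrow0}\frac{Q(ku)}{Q(u)}=k^{-\rho}\quad\text{for all }k>0.
\end{equation}
Every bounded distribution satisfies (\ref{rv}) with $\rho=0$, as do the exponential and the lognormal. A Pareto distribution with a finite mean has $\rho\in(0,1)$.

\begin{proposition}\label{prop:tails}
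Suppose $n=2$, $\omega=0$ and (\ref{rv}) holds. Let $B_{\rm W}$ be aggregate investment in the leader equilibrium. Along any sequence of symmetric equilibria under ND, $B_{\rm N}/B_{\rm W}\to\infty$ as $m\to\infty$ if $\rho=0$, whereas $B_{\rm N}/B_{\rm W}$ is bounded if $\rho>0$.
\end{proposition}

The proof is in Appendix \ref{app:tails}. Within this class, nondisclosure has an unbounded advantage exactly when the ratios between the top few valuations in a large group tend to one.

\section{Concluding remarks}\label{sec:conc}

Whether a principal should let teammates learn about one another depends on how their investments are combined. BBR show that with best-shot aggregation, such transparency always raises investment. With additive aggregation, two large groups, bounded valuations and a low outside option, it can forfeit almost all of the investment that nondisclosure would produce. Our results also show how a large base of small contributors can arise without convex costs, contribution limits or a taste for giving, and why this is specific to two-sided contests.

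Several questions remain open. Corollary \ref{cor} is asymptotic and does not identify the smallest group size at which the ranking reverses. In particular, we have not decided BBR's conjecture for $n=m=2$ or for $n\geqslant3$. We have not studied asymmetric groups or equilibria, mixed equilibria under disclosure in which non-leaders invest, or the boundary case $\omega=\vb/2$. Finally, with two groups, a well-designed internal policy may do better still than nondisclosure.

\appendix
\section{Missing derivations and proofs}\label{sec:app}

Throughout, $C$ denotes a positive constant that depends only on $n$, $F$ and $\omega$ and may change from line to line, and $a\lesssim a'$ means $a\leqslant Ca'$. We use Chernoff's bounds for a binomial variable $N$ with mean $k$:
\[
\PP\bigl(N<(1-\varepsilon)k\bigr)\leqslant e^{-\varepsilon^2k/2},\qquad\PP(N>2k)\leqslant e^{-k/3}.
\]

\subsection{Proof of Lemma \ref{lem}}\label{app:lem}

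(a) Under an internal policy the groups are i.i.d. If there were an atom, then with positive probability all groups would have entrants and tie. Some member of group 1 is an entrant on a part of this event that has positive probability. Adding $\varepsilon$ to her investment whenever she enters costs at most $\varepsilon$ and brings a gain bounded away from zero as $\varepsilon\downarrow0$. This contradicts equilibrium.

(b) By (a) and independence, $X_1-Y$ has no atoms when group 1 has an entrant. Up to null events, raising $x$ by $y$ turns a loss into a win exactly on $\cL_y$, and lowering $x$ by $y$ turns a win into a loss exactly on $\cW_y$. Neither deviation is profitable.

(c) Let $N$ count the members of group 1 with valuations at least $a$. All of them enter, and summing (b) over them gives $\E(N\one_{\cL_y})\leqslant ky/a$. On the other hand,
\[
\E(N\one_{\cL_y})\geqslant(1-\varepsilon)k\bigl[\PP(\cL_y)-\PP(N<(1-\varepsilon)k)\bigr].
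\]
Chernoff's bound completes the proof.

\subsection{Proof of Proposition \ref{prop:wd}}\label{app:wd}

It remains to show that non-leaders do not invest under WD. By Lemma \ref{lem}(a), a group with entrants and total $x$ wins with probability $H(x)=\PP(Y\leqslant x)$. With pure strategies, its entrants know their total $X$. Suppose the leader has valuation $v$ and a member with valuation $v'\in(0,v)$ invests a positive amount. For all small $y>0$,
\[
H(X+y)-H(X)\leqslant y/v,\qquad H(X)-H(X-y)\geqslant y/v'.
\]
Thus $X>0$ is a strict local maximizer of $H(x)-rx$ for any rational $r\in(1/v,1/v')$. A function has at most countably many strict local maximizers, so $X$ lies in a fixed countable set. By Lemma \ref{lem}(a), this has probability zero.

\subsection{Proof of Proposition \ref{prop:exist}}\label{app:exist}

Restrict investments to the grid $\{0,1/k,2/k,\ldots,k\}$. If $\omega=0$, also remove the option of staying out, which is never strictly better than entering. Suppose all other players' actions are drawn from a distribution $\mu$. The payoffs of distinct actions are affine in $v$ with distinct intercepts, so the best response is unique for all but finitely many $v$. The distribution of best responses is therefore continuous in $\mu$, and Brouwer's theorem gives a symmetric equilibrium.

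Let $v_k^*$ be its cutoff, with $v_k^*=\vb$ if nobody enters. Let $p_k$ be its winning probability, and for every $v$ let $b_k(v)\leqslant v$ be an optimal investment conditional on entry. The functions $b_k$ are nondecreasing. By Helly's theorem, along a subsequence $b_k\to b$ pointwise and $v_k^*\to v^*\in[\vl,\vb]$.

We claim that $b$ is strictly increasing above $v^*$. Suppose it is constant on $[a,a']$, where $v^*<a<a'$. Let $E$ be the event that all $nm$ valuations lie in $[a,a']$, and fix $\varepsilon>0$. For large $k$, on $E$ all players enter and the groups' totals differ by less than $\varepsilon$. Given $E$, group 1 wins with probability $1/n$. Let one of its members add a grid amount between $\varepsilon$ and $2\varepsilon$ whenever her valuation is in $[a,a']$. She gains at least $a(1-1/n)\PP(E)-2\varepsilon$, which is positive for small $\varepsilon$. This proves the claim.

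In the limit profile, the total of a group with entrants therefore has no atoms. Let $p$ be the winning probability against this profile, and let grid points $x_k$ converge to $x\geqslant0$. Almost surely, the other players' entry decisions are eventually those of the limit, their investments converge, and no rival group with entrants ties with the player's group in the limit. Hence $p_k(x_k)\to p(x)$.

Passing to the limit in the incentive constraints shows that $b(v)$ maximizes $vp(x)-x$ over $x\geqslant0$. It also shows that the maximum, which is continuous in $v$, is at least $\omega$ above $v^*$ and at most $\omega$ below $v^*$. Finally, $v^*<\vb$, since otherwise $p\equiv1$ and types above $\omega$ would strictly prefer to enter.

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

Normalize $\vb=1$ and take $m$ large. All estimates are uniform over symmetric equilibria. Let $\xi=b(v)$ be the investment of a random player, let $\varphi$ be its characteristic function, and put
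\[
\bb=b(1)\leqslant1,\qquad\sigma^2=(m-1)\Var\xi.
\]
Index types by $c=1/v-1$, so that an entrant maximizes $p(x)-(1+c)x$. By (\ref{tail}), the density of $c$ is asymptotic to $\kappa\beta c^{\beta-1}$ as $c\downarrow0$. With $\sinc u=(\sin u)/u$, we use the elementary bounds
\begin{equation}\label{sinc}
1-\sinc u\geqslant\tfrac17\min\{1,u^2\},\qquad1-\sinc^2(u/2)\leqslant\tfrac1{12}u^2.
\end{equation}

All types in a neighborhood of $v=1$ that does not depend on $m$ enter. Indeed, if type $v$ stays out, then $\E\xi\leqslant1-F(v)$. By entering and investing slightly more than an independent draw of $\xi$, she would win with probability at least $\frac12$. Hence $v/2-(1-F(v))\leqslant\omega$, which fails near $v=1$ because $\omega<\frac12$.

\paragraph{Step 1: Smoothing.} Let $S_1$ and $S_2$ be sums of $m-1$ copies of $\xi$, and for $\eta>0$ let $\zeta$ have density $e^{-|z|/\eta}/(2\eta)$, all independent. By Fourier inversion, $S_2-S_1+\zeta$ has the density
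\[
h(x)=\int_0^\infty\cos(tx)\,\nu({\rm d}t),\qquad\nu({\rm d}t)=\frac{|\varphi(t)|^{2m-2}}{\pi(1+\eta^2t^2)}\dd t.
\]
The measure $\nu$ is nonnegative, so $h\leqslant h(0)$.

Let $Z=S_2+\xi-S_1$, with $\xi$ independent of the rest. Then $\PP(Z<x)\leqslant p(x)\leqslant\PP(Z\leqslant x)$. The function $\tilde p(x)=\PP(Z+\zeta\leqslant x)$ has derivative $\E h(x-\xi)$. For each $z$, both $\one_{z<x}$ and $\one_{z\leqslant x}$ differ from $\PP(z+\zeta\leqslant x)$ by $\frac12e^{-|x-z|/\eta}$. Therefore
\begin{equation}\label{smooth}
|p(x)-\tilde p(x)|\leqslant\eta\,\tilde p'(x)\leqslant\eta\,h(0).
\end{equation}

To bound $h(0)$, consider the density of $X_2-X_1+\zeta$ at zero:
\begin{equation}\label{hhat}
\hat h=\int_0^\infty\frac{|\varphi(t)|^{2m}}{\pi(1+\eta^2t^2)}\dd t=\int_0^\infty\PP(|X_2-X_1|<y)\frac{e^{-y/\eta}}{2\eta^2}\dd y.
\end{equation}
We have $\PP(|X_2-X_1|<y)\leqslant2\PP(\cL_y)$. Lemma \ref{lem}(c) and H\"older's inequality give, respectively,
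\begin{equation}\label{holder}
\hat h\leqslant\frac1{(1-\varepsilon)a}+\frac{e^{-\varepsilon^2k/2}}\eta,\qquad h(0)\leqslant\hat h^{\,1-1/m}(2\eta)^{-1/m}.
\end{equation}

Let $J=\lceil\log^2m\rceil$ and $\eta_j=m^{-4j}$ for $j=1,\ldots,J+1$. Until Step 3, $\eta$ is any one of these numbers, and all estimates are uniform in the choice. Note that $\log(1/\eta)\lesssim\log^3m$. Let $\gamma=1/(\beta+3)$, and apply (\ref{holder}) with $\varepsilon=m^{-\gamma}$ and $a=1-\varepsilon$. Then $\varepsilon^2k\gtrsim m\varepsilon^{\beta+2}=m^\gamma$, so
\[
\theta:=h(0)-1\leqslant Cm^{-\gamma}.
\]
In particular, $h\leqslant2$.

\paragraph{Step 2: Preliminary bounds.} Define
\[
\psi(x)=h(0)-h(x)=\int(1-\cos tx)\,\nu({\rm d}t),\qquad\Psi(x)=\int_0^x\psi=x\int(1-\sinc tx)\,\nu({\rm d}t).
\]
Consider an entrant of type $c$ who invests $x$, and write $s=\theta-c$. By (\ref{smooth}), for every $y\geqslant0$,
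\begin{equation}\label{ic0}
sx-\int_0^x\E\psi(z-\xi)\dd z\geqslant sy-\int_0^y\E\psi(z-\xi)\dd z-4\eta.
\end{equation}
Put $\theta'=\theta_++1/m$. Taking $y=0$ shows that
\begin{equation}\label{low}
\text{types with }c\geqslant\theta'\text{ invest at most }4m\eta.
\end{equation}

A random variable with density at most 2 has variance at least $1/48$. Thus $2\sigma^2+2\eta^2\geqslant1/48$, which gives $\sigma\geqslant1/10$ and $\bb\geqslant1/(10\sqrt m)$.

Apply (\ref{ic0}) to the top type, $c=0$, with $y=0$. The interval $[-\xi,\bb-\xi]$ contains $[0,\bb/2]$ or $[-\bb/2,0]$, and $\psi$ is even and nonnegative. Hence
\[
0\leqslant\Psi(\bb/2)\leqslant\theta\bb+4\eta\leqslant(\theta+1/m)\bb.
\]
It follows that $\theta\geqslant-1/m$ and, by (\ref{sinc}), that $\int\min\{1,t^2\bb^2\}\,\nu({\rm d}t)\lesssim\theta'$. Moreover, $\nu([1,\infty))\geqslant1+\theta-1/\pi\geqslant\frac12$. We conclude that
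\begin{equation}\label{prelim}
\bb^2\lesssim\theta',\qquad\nu([1/\bb,\infty))\lesssim\theta',\qquad\psi(z)\lesssim\theta'\ \text{ for }|z|\leqslant2\bb.
\end{equation}
By (\ref{low}) and (\ref{prelim}), $1\lesssim m\E\xi^2\lesssim m(\theta')^{\beta+1}+m^3\eta^2$. So $\theta'\gtrsim m^{-1/(\beta+1)}$, which is of larger order than $1/m$. Therefore
\begin{equation}\label{range}
\theta'\sim\theta,\qquad m^{-1/(\beta+1)}\lesssim\theta\lesssim m^{-\gamma},\qquad m\theta^\beta\gtrsim1/\theta\gtrsim m^\gamma.
\end{equation}

We can now remove $\xi$ from (\ref{ic0}). For $0\leqslant y\leqslant2\bb$,
\[
\int_0^y\psi(z-\xi)\dd z-\Psi(y)=\int_{y-\xi}^yh-\int_{-\xi}^0h.
\]
If $\xi\leqslant4m\eta$, the right side is at most $8m\eta$ in absolute value. The opposite event has probability $O(\theta^\beta)$ by (\ref{low}), and on it the left side is $O(\theta y)$ by (\ref{prelim}). Hence every entrant's investment satisfies
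\begin{equation}\label{ic}
sx-\Psi(x)\geqslant sy-\Psi(y)-C\theta^{1+\beta}(x+y)-Cm\eta\quad\text{for all }y\in[0,2\bb].
\end{equation}

\paragraph{Step 3: High frequencies are negligible.} We show that $\eta$ can be chosen so that
\begin{equation}\label{high}
\nu([1/\bb,\infty))=o(\theta).
\end{equation}
Write $\theta(\eta)$ to display the dependence on $\eta$. By (\ref{range}), $\theta(\eta_{J+1})/\theta(\eta_1)\leqslant m$. So for some $j\leqslant J$,
\[
\theta(\eta_{j+1})/\theta(\eta_j)\leqslant m^{1/J}=1+o(1).
\]
From now on, fix $\eta=\eta_{j+1}$ and $T^*=1/\eta_j$. For $t\geqslant T^*$ we have $(1+\eta^2t^2)/(1+\eta_j^2t^2)\leqslant\frac23$, and for all $t$ this ratio is at most one. Consequently,
\[
\nu([T^*,\infty))\leqslant3\bigl[\theta(\eta_{j+1})-\theta(\eta_j)\bigr]=o(\theta).
\]

Let $\ell=(\log m)^{-4}$. The interval $[1/\bb,T^*]$ is covered by $O(\log^3m)$ intervals $[T,2T]$ with $T\in[1/\bb,T^*]$. It therefore suffices to prove that each has $\nu([T,2T])<\ell\theta$. Suppose that $\nu([T,2T])\geqslant\ell\theta$ for such a $T$, and set
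\[
y_0=\ell^2/T,\qquad d=\ell\theta/80.
\]
The error terms in (\ref{ic}) are small on this scale:
\begin{equation}\label{err}
\theta^{1+\beta}=o(d),\qquad m\eta\leqslant\frac1{m^3T}=o(y_0d).
\end{equation}

\emph{(a) Small investments have a higher average return than large ones.} Let
\[
\Lambda=\frac2{y_0^2}\int_0^{y_0}\Psi=\int\bigl[1-\sinc^2(ty_0/2)\bigr]\,\nu({\rm d}t)\geqslant0.
\]
For $x\geqslant1/T$,
\[
\frac{\Psi(x)}x-\Lambda=\int\bigl[\sinc^2(ty_0/2)-\sinc tx\bigr]\,\nu({\rm d}t).
\]
If $t\leqslant1/y_0$, then $ty_0\leqslant\min\{1,tx\}$, and by (\ref{sinc}) the integrand is at least $(\frac17-\frac1{12})\min\{1,t^2x^2\}$. It is thus nonnegative there, and at least $\frac1{17}$ on $[T,2T]$. If $t>1/y_0$, the integrand is at least $-1/(tx)\geqslant-\ell^2$, and this range has $\nu$-measure $O(\theta)$ by (\ref{prelim}). Therefore
\begin{equation}\label{gap}
\frac{\Psi(x)}x-\Lambda\geqslant\frac{\ell\theta}{17}-C\ell^2\theta\geqslant4d\quad\text{for all }x\geqslant1/T.
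\end{equation}

\emph{(b) Many types invest on the scale $1/T$.} By (\ref{ic}) with $y=0$, (\ref{err}) and (\ref{gap}), any type who invests at least $1/T$ has $s\geqslant\Lambda+3d$. This applies to the top type, so $\theta\geqslant\Lambda+3d$.

Let $A$ be the set of types with $s\in[\Lambda+d,\Lambda+2d]$. In terms of $c$, it is an interval of length $d$ inside $[d,\theta]$. These types enter, and
\[
\PP(A)\gtrsim d\min\{d^{\beta-1},\theta^{\beta-1}\}\gtrsim\ell^{1+\beta}\theta^\beta.
\]
They invest less than $1/T$, because $s<\Lambda+3d$. For a lower bound, average (\ref{ic}) over $y$ uniform on $[0,y_0]$. Using $s\leqslant\theta$, $\Psi(x)\geqslant0$ and (\ref{err}), we get
\[
2\theta x\geqslant\tfrac12y_0(s-\Lambda)-o(y_0d)\geqslant\tfrac14y_0d.
\]
Thus every type in $A$ invests between $\ell^3/(640T)$ and $1/T$.

\emph{(c) These investments remove the frequencies near $T$.} Let $\xi'$ be an independent copy of $\xi$. Then
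\begin{equation}\label{cf}
1-|\varphi(t)|^2=\E\bigl[1-\cos t(\xi-\xi')\bigr].
\end{equation}
By (\ref{low}) and (\ref{err}), $\xi'\leqslant4/(m^3T)$ with probability at least $\frac12$. If, in addition, $\xi$ is the investment of a type in $A$, then $t(\xi-\xi')\in[\ell^3/700,2]$ for all $t\in[T,2T]$. Hence $1-|\varphi(t)|^2\gtrsim\ell^{7+\beta}\theta^\beta$ on $[T,2T]$. By (\ref{range}),
\[
\nu([T,2T])\leqslant T\exp\bigl(-\ell^{7+\beta}m\theta^\beta/C\bigr)\leqslant\exp\bigl(C\log^3m-\ell^{7+\beta}m^\gamma/C\bigr)<\ell\theta.
\]
This contradiction proves (\ref{high}).

\paragraph{Step 4: Low frequencies are normal.} For $0\leqslant t\leqslant1/\bb$, (\ref{cf}) gives
\[
1-|\varphi(t)|^2=(1-r)\,t^2\Var\xi\quad\text{with }0\leqslant r\leqslant t^2\bb^2/12.
\]
Substitute $t=u/\sigma$, and recall that $\sigma\geqslant1/10$ and $\bb\to0$. Then $|\varphi(u/\sigma)|^{2m-2}\to e^{-u^2}$ for each $u$, and it is at most $e^{-u^2/2}$ for $u\leqslant\sigma/\bb$. By dominated convergence,
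\[
\int_0^{1/\bb}t^k\,\nu({\rm d}t)\sim\frac1{\pi\sigma^{k+1}}\int_0^\infty u^ke^{-u^2}\dd u,\qquad k=0,2,4.
\]
The total mass of $\nu$ is $1+\theta\to1$. The case $k=0$ and (\ref{high}) therefore give
\begin{equation}\label{sigma}
\sigma^2\to\frac1{4\pi}.
\end{equation}
The integral for $k=2$ then tends to $2\pi$, and the one for $k=4$ is bounded. Expanding the cosine in $\psi$, and using (\ref{high}) and $\bb^2\lesssim\theta$, we obtain
\[
\psi(x)=\pi x^2+o(\theta)\quad\text{uniformly on }[0,2\bb].
\]
Part (ii) follows from (\ref{sigma}) and Lindeberg's theorem, because individual investments are bounded by $\bb\to0$.

\paragraph{Step 5: Investments.} Inequality (\ref{ic}) now reads
\begin{equation}\label{cubic}
sx-\frac\pi3x^3\geqslant sy-\frac\pi3y^3-o(\theta\bb)\quad\text{for all }y\in[0,2\bb].
\end{equation}
For the top type and $y=2\bb$, this gives $\frac{7\pi}3\bb^2\geqslant(1-o(1))\theta$, so $2\bb\geqslant\sqrt{\theta/\pi}$. We may therefore take $y=\sqrt{s_+/\pi}$ in (\ref{cubic}) for every entrant. With this choice,
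\[
\frac\pi3|x-y|^3\leqslant\frac\pi3(x-y)^2(x+2y)\leqslant\Bigl(sy-\frac\pi3y^3\Bigr)-\Bigl(sx-\frac\pi3x^3\Bigr)\leqslant o(\theta^{3/2}).
\]
Thus $x=\sqrt{(\theta-c)_+/\pi}+o(\sqrt\theta)$ uniformly over entrants. The same holds trivially for non-entrants, who have $c>\theta$.

Integrate this expression over $c<\theta'$, and use (\ref{low}) for the remaining types. We obtain
\[
\E\xi^2\sim\frac{\kappa\,\theta^{\beta+1}}{\pi(\beta+1)},\qquad\E\xi\sim\frac{\kappa\,\Gamma(\beta+1)}{2\,\Gamma(\beta+\frac32)}\,\theta^{\beta+1/2}.
\]
In particular, $(\E\xi)^2=o(\E\xi^2)$. So (\ref{sigma}) yields $m\kappa\theta^{\beta+1}\to(\beta+1)/4$, that is, $\theta\sim\theta_m$. Part (i) follows because $c\sim1-v$ as $v\uparrow1$. Part (iii) follows from $B_{\rm N}=2m\E\xi$.

\subsection{Proof of Proposition \ref{prop:three}}\label{app:three}

Normalize $\vb=1$. Let $\lambda=m(1-F(v^*))>0$ be the expected number of entrants in a group, and let
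\[
R_y=\sum_jx_{1j}\one_{x_{1j}<y}
\]
be the total of group 1's investments that are too small to be lowered by $y$.

\paragraph{Step 1: Choosing the size of the deviation.} We find $y\in(0,1]$ such that
\begin{equation}\label{scale}
\PP(\cL_y)\lesssim y,\qquad\E R_y\lesssim y,\qquad\E(R_y\one_{\cL_y})\lesssim y^2.
\end{equation}
We first claim that there are $v_0,\delta>0$, depending only on $F$ and $\omega$, with the following two properties. First, $\PP(\cL_y)\lesssim y$ for all $y\in[e^{-\delta\lambda},1]$. Second, the members of a group with valuations below $v_0$ together invest at most $Ce^{-2\delta\lambda}$.

If $\max\{\vl,\omega\}>0$, take $v_0=\max\{\vl,\omega\}$ and $\delta=\frac18$. No type below $v_0$ enters, and the first property is Lemma \ref{lem}(c) with $a=v^*$ and $\varepsilon=\frac12$. This applies to any internal policy.

In the remaining case, the policy is ND, $\vl=\omega=0$ and $\lambda=m$. Let $a$ be the median of $F$. Lemma \ref{lem}(c) gives $\PP(\cL_y)\leqslant2y/a+e^{-m/16}$. Put
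\[
v_0=a/16,\qquad z=b(v_0),\qquad w=F(a/8)-F(a/16)>0.
\]
Let $N$ count the members of group 1 with valuations in $(a/16,a/8)$. They all invest at least $z$. If $z>0$, Lemma \ref{lem}(b) and Chernoff's bound give
\[
8mwz/a\leqslant\E(N\one_{\cW_z})\leqslant2mw\,\PP(\cW_z)+me^{-mw/3}.
\]
At most one group is ahead, and if it is ahead by less than $z$, another is behind by less than $z$. By symmetry, $\PP(\cW_z)\leqslant\PP(\cL_z)$. Hence
\[
4z/a\leqslant2e^{-m/16}+e^{-mw/3}/w.
\]
With $\delta=\min\{1/48,w/9\}$, we get $z\lesssim e^{-3\delta m}$ and $mz\lesssim e^{-2\delta m}$. The claim follows.

For every $x>0$, $\int_0^\infty x\one_{x<y}\,y^{-2}\dd y=1$. Therefore
\[
\int_{e^{-\delta\lambda}}^1\frac{\E R_y}y\,\frac{{\rm d}y}y\leqslant\lambda,\qquad\text{while}\qquad\int_{e^{-\delta\lambda}}^1\frac{{\rm d}y}y=\delta\lambda.
\]
So some $y\in[e^{-\delta\lambda},1]$ has $\E R_y\leqslant y/\delta$. Fix this $y$. Applying Lemma \ref{lem}(b) to the types above $v_0$,
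\[
\E(R_y\one_{\cL_y})\leqslant(y/v_0)\,\E R_y+Ce^{-2\delta\lambda}\lesssim y^2.
\]
This proves (\ref{scale}).

\paragraph{Step 2: Adding up the incentive constraints.} For a player who invests at least $y$, Lemma \ref{lem}(b) gives $\PP(\cW_y\mid\mathcal I)\geqslant\max\{y,\PP(\cL_y\mid\mathcal I)\}$. Multiply by her investment, take expectations, and sum over the members of group 1:
\begin{equation}\label{sum}
\E[(X_1-R_y)\one_{\cW_y}]\geqslant y\,\E(X_1-R_y),\qquad\E[(X_1-R_y)\one_{\cW_y}]\geqslant\E[(X_1-R_y)\one_{\cL_y}].
\end{equation}
Let $X_{(1)}\geqslant\dots\geqslant X_{(n)}$ be the ordered totals, and let $E_k=\{X_{(1)}-X_{(k)}<y\}$. There are no ties at positive totals, so symmetry gives
\[
n\E(X_1\one_{\cW_y})=\E(X_{(1)}\one_{E_2}),\qquad n\E(X_1\one_{\cL_y})=\sum_{k=2}^n\E(X_{(k)}\one_{E_k}).
\]
Also, $\PP(E_2)\leqslant n\PP(\cL_y)\lesssim y$. Since $n\geqslant3$, the second inequality in (\ref{sum}) implies
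\[
\E(X_{(3)}\one_{E_3})\leqslant\E[(X_{(1)}-X_{(2)})\one_{E_2}]+n\E(R_y\one_{\cL_y})\lesssim y^2.
\]
On $E_3\subseteq E_2$ we have $X_{(1)}<X_{(3)}+y$, and hence
\begin{equation}\label{triple}
\E(X_{(1)}\one_{E_3})\lesssim y^2.
\end{equation}

\paragraph{Step 3: Using independence across groups.} Conditional on $X_{(1)}=x>0$, the other $n-1$ totals are i.i.d. Let $r=r(x)$ be the conditional probability that a given one of them exceeds $x-y$. Then $E_2$ has conditional probability at most $(n-1)r$, and $E_3$ has conditional probability at least $r^2$. By the first inequality in (\ref{sum}) and the Cauchy--Schwarz inequality,
\[
y(B-n\E R_y)\leqslant\E(X_{(1)}\one_{E_2})\leqslant(n-1)\E(X_{(1)}r)\leqslant(n-1)\sqrt{\E X_{(1)}\;\E(X_{(1)}r^2)}.
\]
Here $\E X_{(1)}\leqslant B<\infty$, and $\E(X_{(1)}r^2)\lesssim y^2$ by (\ref{triple}). Dividing by $y$ gives $B\leqslant C+C\sqrt B$, so $B$ is bounded by a constant.

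\subsection{Proof of Proposition \ref{prop:tails}}\label{app:tails}

Let $a_m=Q(1/m)$. By Karamata's theorem \citep{BGT}, (\ref{rv}) implies
\[
m\int_0^{1/m}Q(u)\dd u\sim\frac{a_m}{1-\rho}.
\]
In the leader equilibrium, $B_{\rm W}$ is the expected minimum of the two leaders' valuations (BBR, Section 5.2). Each leader's valuation exceeds $a_m$ with probability at least $1-1/e$. Its mean is at most $a_m+m\E(v-a_m)_+=m\int_0^{1/m}Q$. Thus $a_m\lesssim B_{\rm W}\lesssim a_m$, and it suffices to study $B_{\rm N}/a_m$.

\paragraph{The case $\rho=0$.} Measure valuations and investments in units of $a_m$, so that $Q(k/m)\to1$ for each fixed $k>0$. Suppose $\E X_1$ is bounded along a subsequence. Along a further subsequence, $X_1$ converges in distribution to a limit with characteristic function $\chi$. Then $X_2-X_1$ converges to a variable $D$ with characteristic function $|\chi|^2$.

Apply Lemma \ref{lem}(c) with $a=Q(k/m)$, and let $m\to\infty$, then $k\to\infty$, then $\varepsilon\to0$. This gives $\PP(|D|<y)\leqslant2y$ for all $y>0$. The identity in (\ref{hhat}), applied to $D$ with $\eta\downarrow0$, yields $\frac1\pi\int_0^\infty|\chi|^2\leqslant1$. So $D$ has the density $\frac1\pi\int_0^\infty\cos(tx)|\chi(t)|^2\dd t$, which is strictly below one for $x\ne0$. Its cdf $G$ is continuous and satisfies $G(x)-G(0)<x$ for all $x>0$.

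A single player's expected investment tends to zero, so $p\to G$ uniformly. Let $v_m=Q(1/(4m))\to1$. The investments $b(v_m)$ are bounded, and $b(v_m)\leqslant v_m[p(b(v_m))-p(0)]$. Hence $b(v_m)\to0$.

Let $X_i^-$ be the total invested in group $i$ by types below $v_m$. Then $\Var X_i^-\leqslant b(v_m)\E X_i\to0$, so $X_2^--X_1^-\to0$ in probability. With probability at least $\frac12$, all $2m$ valuations are below $v_m$. It follows that $\PP(D=0)\geqslant\frac12$, which contradicts the continuity of $G$. Therefore $B_{\rm N}/a_m\to\infty$.

\paragraph{The case $\rho>0$.} The support is now unbounded. The derivations of (\ref{smooth}) and (\ref{holder}) hold for any $F$ and any $\eta>0$. Given a type $v>0$, apply them with
\[
a=8v,\qquad k=m(1-F(8v)),\qquad\varepsilon=\tfrac12,\qquad\eta=ae^{-k/8}.
\]
Then $\hat h\leqslant3/a$ and $h(0)\leqslant3e^{1/8}/a\leqslant1/(2v)$. Consequently,
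\[
b(v)\leqslant v[p(b(v))-p(0)]\leqslant\tfrac12[b(v)+2\eta],
\]
so $b(v)\leqslant16v\exp\{-m(1-F(8v))/8\}$.

Choose $k_0>0$ with $k_0^{-\rho}>8$. By (\ref{rv}), $Q(k_0u)\geqslant8Q(u)$ for all small $u$. Since $1-F$ is everywhere positive, there is $\delta>0$ with $1-F(8Q(u))\geqslant8\delta u$ for all $u\in(0,1)$. Therefore
\[
B_{\rm N}\leqslant32m\int_0^1Q(u)e^{-\delta mu}\dd u\leqslant32\Bigl[m\int_0^{1/m}Q(u)\dd u+\frac{a_m}\delta\Bigr]\lesssim a_m.
\]

\end{document}
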